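# Sequential Causal Imitability: A Short Proof of Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A sealed letter can be entrusted to a dishonest courier, who can neither read it nor safely swap it for another. This observation is enough to determine when an imitator can match an expert whose view of the world it does not share. Kumor, Zhang and Bareinboim (2021) showed that imitation over a sequence of actions is possible exactly when the causal diagram admits a *sequential π-backdoor*. We give a short, self-contained proof of their theorem in full generality. The difficult direction, necessity, reduces to one lemma about one directed path, along which a message travels under a latent random permutation. The argument also yields a simple polynomial-time algorithm for deciding imitability and choosing the covariates of each action.

## 1 Introduction

An agent that learns from demonstrations may not perceive everything its demonstrator did. Copying the recorded behavior can then give poor results, however much data is available. When the agent acts several times, there is a further complication: an early mistake can sometimes be repaired by a later action.

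For concreteness, consider a driver who hears a siren $U_1$ and brakes ($X_1$) before the ambulance comes into view ($Z$). Her speed $W$ depends on the braking and on the road's grip $U_2$. She then steers ($X_2$) and receives a reward $Y$. The imitator observes neither $U_1$ nor $U_2$.

$$X_1\leftarrow U_1\to Z\to Y,\qquad X_1\to W\to X_2\to Y,\qquad W\leftarrow U_2\to Y$$

*Figure 1: The edges of the running example. The temporal order is $U_1,U_2,X_1,Z,W,X_2,Y$.*

Let $U_1,U_2$ be fair bits, with $X_1=Z=U_1$ and $X_2=W=X_1\oplus U_2$. Let $Y$ indicate whether $X_2=Z\oplus U_2$, so that the expert always scores 1. The imitator has to guess $X_1$, but it also scores 1 by playing $X_2=W\oplus X_1\oplus Z$. Nevertheless, other models with this diagram defeat every imitator. To find them in general, one must keep latent values secret from later actions and also prevent those actions from editing what they pass on.

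Zhang, Kumor and Bareinboim [2] characterized imitability for a single action. Kumor, Zhang and Bareinboim [1] introduced the sequential π-backdoor and proved it necessary and sufficient for any number of actions. Their proof goes through an iterative algorithm, FindOx, analyzed using c-components, Markov boundaries and boundary actions. An adversarial model is then constructed for any diagram that the algorithm rejects. Later work treats inverse reinforcement learning [3], context-specific independences [4] and long horizons [5], and [6] gives an exposition. We know of no other proof of necessity.

Our contributions are the following. (1) We prove necessity from one substantial lemma (Lem. 4.3), which uses a single key and a single directed path. The lemma treats the rest of the model as a black box, so chains of confounders and intersecting paths never have to be analyzed. (2) We obtain the covariates from one backward pass over the diagram, without c-components or boundary actions. (3) We include a short proof of sufficiency, which completes the equivalence (Thm. 3). Full proofs are in Appendix A.

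Several ideas come from earlier work. Replacing actions from last to first, and choosing covariates that cut earlier variables off from $Y$, are due to [1], who draw on the nearest separators of [7]. Latent random tables are used to detect edited messages in [1, Sec. 4] and, for influence diagrams, in [8]. These are the closest precursors of Lem. 4.3. Obtaining secrecy and authenticity from a random key is classical [9, 10], as is obtaining both by enciphering a redundant message [11].

### 1.1 Preliminaries

In a *structural causal model* (SCM) [12], each variable in a finite set $\mathbf V$ is a function of its parents and of some exogenous variables. The exogenous variables are mutually independent. The model is compatible with an acyclic diagram $\mathcal G$ if $\mathcal G$ has an arrow from each parent to its child, and a bidirected edge between any two variables sharing an exogenous input. The set $\mathbf V$ is split into observed variables $\mathbf O$ and latent variables $\mathbf L$.

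We write $pa(V)$ for the parents of $V$, and call $Pa(V)=pa(V)\cup\{V\}$ its *family*. The set $An(\mathbf T)$ consists of $\mathbf T$ and its ancestors, and $\mathbf T$ is *ancestral* if $An(\mathbf T)=\mathbf T$. These notions refer to $\mathcal G$ unless another graph is named. The graph $\mathcal G_{\underline X}$ is $\mathcal G$ without the directed edges leaving $X$.

We use two textbook facts about d-separation [12, 13].

- **Soundness.** If $\mathbf Z$ d-separates $X$ from $Y$, then $X$ and $Y$ are independent given $\mathbf Z$ in every compatible SCM.
- **Moralization.** In a DAG, let $\mathbf A$ be an ancestral set containing $X$, $Y$ and $\mathbf Z$. Its *moral graph* joins two nodes whenever both lie in the family of some node of $\mathbf A$. If $\mathbf Z$ separates $X$ from $Y$ in this undirected graph, then it d-separates them in the DAG.

## 2 Sequential Imitation and the π-Backdoor

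Fix a topological order of $\mathcal G$, called the temporal order. Fix also actions $\mathbf X=\{X_1,\dots,X_n\}\subseteq\mathbf O$, listed in that order, and a reward $Y\in\mathbf V\setminus\mathbf X$, which may be latent or observed. A *covariate set* for $X_i$ is a set $\mathbf Z_i$ of observed variables preceding $X_i$. A *policy* $\pi$ replaces the expert's mechanism for each $X_i$ by a fresh draw from a rule $\pi_i(X_i\mid\mathbf Z_i)$.

**Definition 2.1** ([1, 2])**.** $Y$ is *imitable* with respect to $\mathbf X$ if a policy $\pi$ can be determined from $P(\mathbf O)$ so that $P(Y\mid do(\pi))=P(Y)$ in every SCM compatible with $\mathcal G$.

Given covariate sets $\mathbf Z_1,\dots,\mathbf Z_n$, let $\mathcal G'_i$ be the diagram in which the imitator has taken over all actions after $X_i$. That is, for each $j>i$, the edges into $X_j$, including bidirected ones, are replaced by arrows from $\mathbf Z_j$.

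**Definition 2.2** ([1])**.** The sets $\mathbf Z_1,\dots,\mathbf Z_n$ form a *sequential π-backdoor* if, for every $i$, at least one of the following holds:

1. $\mathbf Z_i$ d-separates $X_i$ from $Y$ in $(\mathcal G'_i)_{\underline{X_i}}$;
2. $X_i$ is not an ancestor of $Y$ in $\mathcal G'_i$.

Either condition lets the imitator take over $X_i$ without changing the law of $Y$, once it controls the later actions. Working backward from $X_n$ gives sufficiency.

**Theorem 1** ([1])**.** *If $\mathbf Z_1,\dots,\mathbf Z_n$ form a sequential π-backdoor, then $Y$ is imitable with the policy $\pi_i(X_i\mid\mathbf Z_i)=P(X_i\mid\mathbf Z_i)$.*

For example, delete $U_2\to Y$ from Fig. 1. Then $\mathbf Z_2=\{Z\}$ satisfies condition 1 for $X_2$, and with this choice $X_1$ satisfies condition 2.

## 3 Finding Covariate Sets in One Pass

From here on, we replace each bidirected edge by a new latent root with two children, placed at the start of the order. This changes no d-separation or ancestor relation in Def. 2.2. Moreover, a model of the new diagram becomes a model of the old one when the new roots are regarded as exogenous. Both covariate sets and counterexamples therefore carry over, and we may assume that $\mathcal G$ is a DAG.

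The algorithm moves backward in time, maintaining a set $\mathbf T$ of variables that the imitator must get jointly right. Initially this is $\{Y\}$. A non-action hands the requirement to its parents. A latent member of $\mathbf T$ also spreads it to nearby families, as follows.

**Definition 3.1.** A node $C$ is *tied* to $\mathbf T$ if $C\in An(\mathbf T)$ and $Pa(C)$ contains a latent member of $\mathbf T$. The *closure* $\mathrm{cl}(\mathbf T)$ is obtained by repeatedly adding $Pa(C)$, for $C$ tied to the current set, until nothing changes.

**Algorithm 1:** Sweep$(\mathcal G,\mathbf X,Y)$

```
1  T ← {Y};  Z_i ← ∅ for every i
2  for each node V in reverse temporal order:
3      if V ∈ T and V is not an action:
4          T ← (T \ {V}) ∪ pa(V)
5      else if V ∈ T and V = X_i:
6          T ← cl(T)
7          if X_i is tied to T: return FAIL
8          T ← T \ {X_i};  Z_i ← T ∩ O
9  return Z_1, ..., Z_n
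```

Taking a closure leaves $An(\mathbf T)$ unchanged and needs only a linear-time graph search. Sweep thus runs in time $O(n|\mathcal G|)$, where $|\mathcal G|$ counts nodes and edges. When the test on line 7 is passed, the observed variables $\mathbf Z_i$ shield the latent members of $\mathbf T$ from $X_i$. This gives the required separation.

**Theorem 2.** *If Sweep does not fail, its output is a sequential π-backdoor.*

In Fig. 1, the turn of $Y$ gives $\mathbf T=\{U_2,Z,X_2\}$. The node $W$ is tied through $U_2$, so the closure adds $W$ and $X_1$, and $\mathbf Z_2=\{X_1,Z,W\}$. After the turns of $W$ and $Z$ we have $\mathbf T=\{U_1,U_2,X_1\}$. Now $X_1$ is tied through $U_1$, and Sweep fails. Had $Z$ preceded $X_1$, the node $U_1$ would not yet be in $\mathbf T$, and Sweep would succeed with $\mathbf Z_1=\{Z\}$.

## 4 Necessity of the Criterion

We now show that any successful imitator must meet the requirements tracked by Sweep. It suffices to use a weak notion of success: the imitator never produces a value that the expert could not.

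A *finite model* is an SCM compatible with $\mathcal G$ in which each node has its own independent noise, and all variables and noises have finite domains. We write $\omega$ for a joint noise value, always of positive probability. A *strategy* is a deterministic policy in which each action may use all earlier observed variables. Each $\omega$ determines one *run* of the expert and one run of each strategy.

**Definition 4.1.** A strategy *passes* $\mathbf T$ in a finite model if, on each of its runs, the joint value of $\mathbf T$ is one that occurs on some expert run. The set $\mathbf T$ is *feasible* if in every finite model some strategy passes it.

The strategy may depend on the whole model. Subsets of feasible sets are clearly feasible. The first lemma connects feasibility to imitation, by rewarding exactly the values that the expert can produce.

**Lemma 4.1.** *If $\{Y\}$ is not feasible, there are a finite model with $Y\in\{0,1\}$ and a $\delta>0$ such that $\mathbb E[Y]=1$, while $\mathbb E[Y\mid do(\pi)]\le 1-\delta$ for every policy $\pi$.*

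The last node of $\mathbf T$ can report its parents openly, because any action that sees the report comes too late to affect $\mathbf T$. This accounts for line 4.

**Lemma 4.2.** *If $\mathbf T$ is feasible and its last node $V$ is not an action, then $(\mathbf T\setminus\{V\})\cup pa(V)$ is feasible.*

An earlier node cannot report openly, since the imitator might read or edit the report. A tied node, however, shares a latent variable with $\mathbf T$. It can use that variable as a key and send its report under seal. If the tied node is itself an action, the imitator must produce the seal without the key, which it cannot do. This accounts for lines 6 and 7.

**Lemma 4.3 (Sealing).** *If $\mathbf T$ is feasible and $C$ is tied to $\mathbf T$, then $C$ is not an action and $\mathbf T\cup Pa(C)$ is feasible.*

In Fig. 1, the seal replaces $X_1\oplus U_2$ by the image of the message under a secret permutation, which also acts on one invalid symbol. Any edit by $X_2$ might decode to that symbol, so the repair from Sec. 1 is no longer available.

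The completeness theorem of [1], which is the equivalence of (a) and (c) below, now follows.

**Theorem 3.** *The following are equivalent:*

- *(a) $Y$ is imitable with respect to $\mathbf X$ in $\mathcal G$;*
- *(b) Sweep$(\mathcal G,\mathbf X,Y)$ does not fail;*
- *(c) a sequential π-backdoor exists.*

*When they do not hold, a single finite model with binary reward defeats every policy, even one chosen with full knowledge of the model.*

*Proof.* Thm. 2 gives (b) ⇒ (c), and Thm. 1 gives (c) ⇒ (a).

Suppose $\{Y\}$ is feasible. Then $\mathbf T$ remains feasible throughout Sweep: on line 4 by Lem. 4.2, on line 6 by Lem. 4.3, and on line 8 by passing to a subset. By Lem. 4.3, no action is tied to a feasible set, so Sweep does not fail.

Hence, if (b) is false, $\{Y\}$ is not feasible. Lem. 4.1 then supplies the stated model, and (a) is false. ∎

The analysis in [1] also identifies the largest subset of actions that can be imitated while the expert performs the rest. The same argument recovers it.

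**Corollary 4.** *Change line 7 so that a tied action is marked and Sweep continues. The unmarked actions admit a sequential π-backdoor, and they include every $\mathbf X'\subseteq\mathbf X$ with respect to which $Y$ is imitable.*

## 5 Limitations

As in [1], the diagram must be known, and non-imitability is a worst-case statement over compatible models. A particular distribution may still allow imitation. Our counterexamples can have very large domains and a small gap $\delta$, and we have not tried to optimize either. Finally, Sweep replaces FindOx as the efficient decision procedure, and we make no claim about FindOx itself.

## 6 Conclusion

Completeness of the sequential π-backdoor follows from two ways of checking an imitator. The last variable under inspection can report its inputs openly, and an earlier one can report under seal whenever a latent key is available. Applied backward in time, these checks either reach an action that would need a key it cannot see, or produce covariates for which behavioral cloning is exact.

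## Appendix A: Proofs

### A.1 Sufficiency

**Proof of Theorem 1.** Fix a compatible SCM $M$, with arbitrary (standard Borel) domains. Take any version of $P(X_i\mid\mathbf Z_i)$ as $\pi_i$. Let $M_i$ be the model in which $X_{i+1},\dots,X_n$ follow $\pi$. It is compatible with $\mathcal G'_i$ and agrees with $M$ on all nodes up to and including $X_i$. Since $M_n=M$ and $M_0$ is the imitator's model, it suffices to show that $Y$ has the same law in $M_i$ and $M_{i-1}$.

These two models differ only in the mechanism of $X_i$, so the claim is immediate under condition 2. Otherwise $Y$ comes after $X_i$ and condition 1 holds.

We detach $X_i$ from its children, in the spirit of [14]. Form an auxiliary model from $M_i$ in which the nodes up to and including $X_i$ keep their mechanisms. Each later node merely outputs a list of its exogenous inputs and the auxiliary values of its parents other than $X_i$. This model is compatible with $(\mathcal G'_i)_{\underline{X_i}}$. By soundness, the list $\Lambda$ output at $Y$ is independent of $X_i$ given $\mathbf Z_i$.

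By induction along the order, the true value of each later node is a fixed function of its list and the value played at $X_i$. So, for one function $g$, the reward is $g(X_i,\Lambda)$ in $M_i$ and $g(\hat X_i,\Lambda)$ in $M_{i-1}$, where $\hat X_i$ is a fresh draw from $\pi_i(\cdot\mid\mathbf Z_i)$. Given $\mathbf Z_i$, the variables $X_i$ and $\hat X_i$ have the same law and are each independent of $\Lambda$. Thus $(X_i,\Lambda)$ and $(\hat X_i,\Lambda)$ have the same law, and so do the rewards. ∎

### A.2 Correctness of Sweep

**Proof of Theorem 2.** A node leaves $\mathbf T$ only at its own turn, and each turn adds only earlier nodes. So $\mathbf T$ never contains a node later than the current one, and each $\mathbf Z_i$ is a covariate set.

Fix $i$. Let $\mathbf T_i$ be the value of $\mathbf T$ at the turn of $X_i$, taken just after line 6 if that line is executed. Let $\mathbf F$ be the set of nodes after $X_i$ that were in $\mathbf T$ at their own turn. When the turn of such a node ends, its parents in $\mathcal G'_i$ are in $\mathbf T$, by line 4 or line 8. Therefore

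$$Y\text{ and all }\mathcal G'_i\text{-parents of nodes in }\mathbf F\text{ lie in }\mathbf F\cup\mathbf T_i.\tag{1}$$

Nodes up to and including $X_i$ have the same parents in $\mathcal G$ and $\mathcal G'_i$. Hence $\mathbf A=\mathbf F\cup An(\mathbf T_i)$ is ancestral in $\mathcal G'_i$ and contains $Y$. If $X_i\notin\mathbf T_i$, then $X_i\notin\mathbf A$, and condition 2 holds.

Suppose $X_i\in\mathbf T_i$. Then $Y$ comes after $X_i$, so $Y\in\mathbf F$. Put $\mathbf S=\mathbf F\cup(\mathbf T_i\cap\mathbf L)$, so that $\mathbf S$, $\mathbf Z_i$ and $\{X_i\}$ partition $\mathbf F\cup\mathbf T_i$. Work in $(\mathcal G'_i)_{\underline{X_i}}$, where $\mathbf A$ is still ancestral. We claim that if the family of a node $C\in\mathbf A$ meets $\mathbf S$, then it lies in $\mathbf S\cup\mathbf Z_i$.

- If $C\in\mathbf F$, this follows from (1), because $X_i$ has no children in this graph.
- If $C\in An(\mathbf T_i)$, its family contains no node after $X_i$, so it meets $\mathbf S$ in a latent member of $\mathbf T_i$. Thus $C$ is tied to $\mathbf T_i$, and $Pa(C)\subseteq\mathbf T_i$ by line 6. By line 7, $C\ne X_i$, so $C$ precedes $X_i$ and $X_i\notin Pa(C)$.

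In the moral graph of $\mathbf A$, every edge leaving $\mathbf S$ therefore ends in $\mathbf Z_i$. Since $Y\in\mathbf S$ and $X_i\notin\mathbf S\cup\mathbf Z_i$, moralization gives condition 1. ∎

### A.3 Necessity

**Proof of Lemma 4.1.** Take a finite model in which no strategy passes $\{Y\}$. Change $Y$ to output 1 if its old value occurs on some expert run, and 0 otherwise. Make all later mechanisms constant. The expert always scores 1, while each strategy scores 0 at some $\omega$. Every policy is a mixture of strategies, obtained by drawing in advance the response of each action to each context. So $\delta=\min_\omega P(\omega)$ works. ∎

The gap also survives a positivity assumption. Let each mechanism independently output a uniform value with probability $\eta$, where $0<\eta<\delta/(2|\mathbf V|)$. Then $P(\mathbf V)$ is strictly positive, and every expected reward moves by less than $\delta/2$.

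**Proof of Lemma 4.2.** Put $\mathbf T'=(\mathbf T\setminus\{V\})\cup pa(V)$, and let $M$ be a finite model. Obtain $M'$ by letting $V$ output the tuple of its parents' values and making all later mechanisms constant. Since $V$ is not an action, $\mathbf T'$ is the same function of $\mathbf T$ on every run in $M'$, whoever is acting. A strategy that passes $\mathbf T$ in $M'$ therefore passes $\mathbf T'$ there. All nodes of $\mathbf T'$ precede $V$, and the two models agree before $V$. So the rules of this strategy for actions before $V$, with arbitrary rules afterward, pass $\mathbf T'$ in $M$. ∎

**Proof of Lemma 4.3.** Choose a latent $U\in\mathbf T\cap Pa(C)$ and a directed path from $C$ to a node $R\in\mathbf T$. We allow $U=C$ and $R=C$. Let $M$ be any finite model, let $D$ be the product of the domains of $Pa(C)$, and let $*$ be a symbol outside $D$.

*The sealed model.* Define $M'$ as follows. Every node has a *base* coordinate, computed as in $M$ from its noise and the base coordinates of its parents. In addition:

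- $U$ carries a *key* $\kappa$, a uniformly random permutation of $D\cup\{*\}$ drawn from fresh noise;
- $C$ carries the *token* $\kappa(m)$, where $m\in D$ is the base value of $Pa(C)$;
- each further node on the path carries a token, copied from its predecessor on the path.

Tokens range over $D\cup\{*\}$. Since $U\in Pa(C)$, this is a finite model compatible with $\mathcal G$, with noise $(\omega,\kappa)$. At an action on the path, a strategy chooses the token as well as the base coordinate.

The value of $\mathbf T$ in $M'$ includes its base value $t$, the key $\kappa$, and the token $r$ at $R$. On every expert run $r=\kappa(m)$, so

$$\big(t,\kappa^{-1}(r)\big)\text{ is the value of }\big(\mathbf T,Pa(C)\big)\text{ on some expert run in }M.\tag{2}$$

By feasibility, some strategy $\sigma'$ passes $\mathbf T$ in $M'$. Then (2) holds on every run of $\sigma'$ as well. In particular, $r\ne\kappa(*)$ on every such run.

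*$C$ is not an action.* Since $U$ is latent, the key is read only by the mechanism that makes the token at $C$. If $C$ were an action, $\sigma'$ would replace that mechanism, and $r$ would depend on $\omega$ alone. A key with $\kappa(*)=r$ would then violate (2).

*A strategy for $M$.* Fix a symbol $s\in D$. The *rehearsal* at $\omega$ is the run of $\sigma'$ with the token at $C$ forced to equal $s$. It makes no use of the key. Each token in it is $s$, or a copy of an earlier token, or the response of $\sigma'$ to earlier observations. Hence the tokens before any action can be reconstructed, in temporal order, from the observed base values before that action.

Let $\sigma$ be the strategy for $M$ that reconstructs these tokens, applies $\sigma'$, and plays the base coordinate of the answer. By induction along the order, the run of $\sigma$ at $\omega$ is the base part of the rehearsal at $\omega$.

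*$\sigma$ passes $\mathbf T\cup Pa(C)$.* Fix $\omega$, and let $t,m,r$ be the values in its rehearsal. For every key with $\kappa(m)=s$, the true run of $\sigma'$ at $(\omega,\kappa)$ has the same base values and tokens as the rehearsal. Indeed, the two agree through the base coordinate of $C$, the token at $C$ is then $\kappa(m)=s$, and nothing else reads the key.

Suppose $r\ne s$. Since $m\ne *$, some permutation satisfies both $\kappa(m)=s$ and $\kappa(*)=r$, and this violates (2). So $r=s$. For any key with $\kappa(m)=s$, statement (2) now says that $(t,m)$ occurs on an expert run in $M$. As $\omega$ and $M$ were arbitrary, $\mathbf T\cup Pa(C)$ is feasible. ∎

**Proof of Corollary 4.** A marked action is tied to a closed set, so its parents in $\mathcal G$ are in $\mathbf T$ when its turn ends. Hence (1) still holds when marked actions keep their original parents, and the proof of Thm. 2 applies to the unmarked actions.

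Now let $Y$ be imitable with respect to $\mathbf X'\subseteq\mathbf X$, and define feasibility with $\mathbf X'$ as the set of actions. By Lem. 4.1, $\{Y\}$ is feasible. Line 4 is applied only to nodes outside $\mathbf X'$, so $\mathbf T$ stays feasible as in the proof of Thm. 3. By Lem. 4.3, no marked action belongs to $\mathbf X'$. ∎
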